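# The Fixed Points of Outer-Product Networks under a Margin of Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkatesh and Baldi gave the outer-product network of degree $d$ a margin of operation, so that typical states would not be fixed points. We determine which fixed points remain. Once the margin exceeds the mean of the crosstalk by a constant number of standard deviations, every fixed point is essentially a mixture of boundedly many memories, and a single parameter, combining margin and load, decides which mixtures occur. With $m$ memories, and away from critical values of this parameter, the number of fixed points is zero or of the order of $m^k$ for an explicit odd integer $k$. The exponent falls as memories are added. In particular, up to the known storage capacity, of order $n^d/\log n$, a suitable margin leaves the memories as the only fixed points, up to sign.

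## 1. INTRODUCTION

### 1.1. Overview

Capacity theorems for the outer-product (Hebb) algorithm show that the memories are fixed points of the network. They say nothing about its other fixed points, which can be far more numerous.

In their analysis of networks of degree $d$, Venkatesh and Baldi (1991) met an extreme form of this difficulty. For odd $d\ge3$ the diagonal weights bias the crosstalk so heavily that almost every state is fixed. Their remedy was a *margin of operation*: a neuron keeps its value only if its input supports that value by more than a prescribed amount. A margin equal to the bias makes a randomly chosen state unstable.

In this paper we ask what a slightly larger margin does to all $2^n$ states at once. Write the number of memories as $m\sim s^2n^d/(2\lambda\log n)$, where $\lambda$ is a constant given below. Let the margin exceed the bias by a fraction of the signal that tends to $\theta$. We allow $\theta=0$, provided the excess is at least a fixed multiple of the standard deviation of the crosstalk. The answer can be summarized as follows.

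*The fixed points are, up to negligible corrections, those finite mixtures of memories whose weakest signal exceeds $\theta+s$. If $\theta+s>2^{-d}$ and $\theta+s\sqrt{d+1}<1$, they are exactly the memories, together with their negatives when $d$ is odd.*

Crosstalk thus acts as additional margin. Consider, for example, the classical zero-diagonal Hopfield network with $m\sim xn/\log n$ memories and margin $K\sqrt{mn}$, where $K$ is a large constant. This margin is a vanishing fraction of the signal. With probability approaching one, the fixed points are counted by the following table.

| Load | Number of fixed points |
|---|---|
| $x>1/2$ | $0$ |
| $1/4\le x<1/2$ | $\sim 2m$ |
| $1/8<x<1/4$ | exactly $2m$: the memories and their negatives |
| $9/128<x<1/8$ | $\sim 8\binom m3$ |
| $25/512<x<9/128$ | $\sim 32\binom m5$ |

The steps continue indefinitely as $x\downarrow0$.

*Notation.* We write $\mathbb B=\{-1,1\}$, $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}0=1$. Distances between states are Hamming distances. The degree $d\ge1$ is fixed, inequalities are asserted for large $n$, and "w.h.p." means with probability approaching one. The letter $C$ denotes constants depending only on $d$. Constants in asymptotic notation may also depend on the sequences of loads and margins, but never on the state considered.

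*Organization.* The rest of this section defines the model. Section 2 reviews earlier work and introduces mixtures, and Section 3 states the main theorem. Section 4 separates signal from noise. Section 5 supplies an estimate needed only when $d=1$, and Section 6 proves the theorem for every degree. Section 7 shows that the memories remain attractors. Standard inequalities are collected in the Appendix.

### 1.2. Networks with a Margin

The memories $u^1,\dots,u^m$ are independent and uniformly distributed in $\mathbb B^n$. In the *full* outer-product network of degree $d$, the input to neuron $i$ in state $u$ is

$$H_i(u)=\sum_{\nu=1}^m u_i^\nu\,\langle u^\nu,u\rangle^d .$$

In the *zero-diagonal* network it is

$$H_i(u)=\sum_{\nu=1}^m u_i^\nu\sum_{I\subset[n]\setminus\{i\},\ |I|=d}\ \prod_{j\in I}u_j^\nu u_j .$$

All our results hold for both networks. The following rule is equivalent to that of Venkatesh and Baldi (1991).

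**DEFINITION 1.1.** Under a margin $\mathcal B\ge0$, an updated neuron keeps its value if $u_iH_i(u)>\mathcal B$ and changes sign otherwise. A state is *$\mathcal B$-stable* if it is a fixed point of this rule, that is, if $u_iH_i(u)>\mathcal B$ for all $i$.

### 1.3. Margin and Load

Let $x_1,x_2,\dots$ be independent uniform signs, and define the following quantities.

| Network | Signal $S_n$ | Bias per memory $\mu_n$ | $\lambda$ |
|---|---|---|---|
| full | $n^d$ | $\mathbf E\,x_1(x_1+\dots+x_n)^d$ | $(2d)!/(d!\,2^d)$ |
| zero-diagonal | $\binom{n-1}{d}$ | $0$ | $d!$ |

We parametrize the margin and the load by

$$\mathcal B=m\mu_n+\theta_nS_n,\qquad \sigma=\sqrt{\lambda m/n^d}.$$

The margin of Venkatesh and Baldi corresponds to $\theta_n=0$, and the crosstalk has standard deviation asymptotic to $\sigma S_n$. We assume throughout that

$$m\to\infty,\qquad m=o(n^d),\qquad 0\le\theta_n\to\theta<\infty,\qquad \sigma\sqrt{2\log n}\to s\in[0,\infty].$$

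**DEFINITION 1.2.** The *effective margin* is $\beta=\theta+s$.

## 2. EXTRANEOUS FIXED POINTS

### 2.1. Earlier Results

Put

$$C_n=\frac{n^d}{2(d+1)\lambda\log n}.$$

At zero margin, all memories are w.h.p. fixed points when $m\le(1-\varepsilon)C_n$. For $d=1$ this is due to McEliece *et al.* (1987), and the constant is sharp. For higher degrees, Venkatesh and Baldi (1991) obtained the order of magnitude; for the constant see Burshtein (1998) and Demircigil *et al.* (2017). Newman (1988) showed that the order $n^d$ is attainable if errors are tolerated.

Less is known about the other fixed points. Amit *et al.* (1985) found mixtures of memories among them, and Komlós and Paturi (1988) proved that the linear network can have exponentially many extraneous fixed points.

The closest work is that of Gayrard (2025). She constructs an explicit family of mixtures in every degree, proves that they are fixed points at loads of order $n^d/\log n$, and conjectures that her list is complete. The existence half of our theorem is the same kind of signal-to-noise estimate. Our contribution is the converse: under a margin, nothing but mixtures can occur, and each kind of mixture disappears entirely at a sharp threshold.

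Margins have mostly been studied for independent random weights, where stable states cease to exist at a critical margin of the order of the noise (Baldi and Venkatesh, 1993; Dandi *et al.*, 2023; Minzer *et al.*, 2024). Treves and Amit (1988) considered such a threshold for Hopfield networks by the methods of statistical physics.

Robins and McCallum (2004) observed in simulations that weak inputs distinguish extraneous states from memories. Hopfield *et al.* (1983) proposed to suppress extraneous states by changing the weights. Here the weights are left unchanged.

### 2.2. Mixtures and Their Gaps

**DEFINITION 2.1.** A *profile of order $k$* is a vector $c\in(\mathbb R\setminus\{0\})^k$ such that

$$\gamma(c):=\min_{x\in\mathbb B^k}\Big|\sum_{l}c_l^dx_l\Big|>0,\qquad c_j=\mathbf E\Big[x_j\operatorname{sgn}\sum_{l}c_l^dx_l\Big]\quad(j\in[k]).$$

We call $\gamma(c)$ its *gap*. The *mixtures* with profile $c$ are the states

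$$\operatorname{sgn}\big(c_1^du^{\nu_1}+\dots+c_k^du^{\nu_k}\big),\qquad \nu_1<\dots<\nu_k .$$

These are the usual zero-temperature mean-field equations. The mixtures of order one have gap $1$. They are the memories and, for odd $d$, their negatives.

Let $a_k=k^{-1}\mathbf E|x_1+\dots+x_k|$. Then $a_1=1$ and $a_{2r}=a_{2r+1}=\binom{2r}{r}4^{-r}$, so that

$$a_1,\ a_3,\ a_5,\ a_7,\ \dots=1,\ \tfrac12,\ \tfrac38,\ \tfrac5{16},\ \dots$$

For odd $k$, the *majority profile* $(a_k,\dots,a_k)$ has gap $a_k^d$.

**LEMMA 2.2.** *A profile of order $k$ has gap at most $a_k^d$. Only finitely many profiles have gap above any given positive number. If $d=1$, $k$ is odd and $\gamma(c)>a_{k+2}$, then $c=(\pm a_k,\dots,\pm a_k)$.*

*Proof.* Let $f(x)=\operatorname{sgn}\sum c_l^dx_l$. As $c_j\ne0$, changing $x_j$ changes $f$ at some point, so $|c_j|^d\ge\gamma(c)$. Moreover,

$$\sum_j|c_j|=\mathbf E\Big[f(x)\sum_j\operatorname{sgn}(c_j)x_j\Big]\le ka_k .\tag{1}$$

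This proves the first assertion. The second follows because $a_k\to0$ and $f$ determines $c$.

For the third, we may take all $c_j>0$. If $c_1>c_2$, then exchanging $x_1$ and $x_2$ changes $f$ at some point, so $c_1-c_2\ge\gamma(c)$. Since $a_{k+2}=a_{k+1}$, we obtain
$$\sum_j c_j\ge(k+1)\gamma(c)>(k+1)a_{k+1}=ka_k,$$
contrary to (1). Hence all the $c_j$ are equal. ∎

*Remark.* The implicit definition is needed. For $d=2$, direct evaluation shows that $(11,11,11,9,9,9,9)/32$ is a profile, with gap $39/1024$. It lies outside Gayrard's explicit family, in which the largest coordinate is always one of the $a_j$.

## 3. CLASSIFICATION OF THE FIXED POINTS

### 3.1. The Main Result

**THEOREM 3.1.** *For each $d\ge1$ there is a constant $K$ such that, if $\theta_n\ge K\sigma$ and $\beta>0$, the following hold w.h.p.*

1. *Every $\mathcal B$-stable state lies within distance $9(\log n)^8$ of a mixture with gap at least $\beta$.*
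2. *Each such mixture has at most one $\mathcal B$-stable state within that distance. If its gap exceeds $\beta$, the distance is in fact $O(1)$.*
3. *For each profile with gap exceeding $\beta$, all but a vanishing fraction of its mixtures are themselves $\mathcal B$-stable.*

**COROLLARY 3.2.** *Under these hypotheses, let $Z_n$ be the number of $\mathcal B$-stable states. If $\beta>1$, then $Z_n=0$ w.h.p. If $k$ is odd and $a_{k+2}^d<\beta<a_k^d$, then w.h.p.*

$$Z_n=\Theta(m^k).$$

*If in addition no profile of order $k$ has gap exactly $\beta$, then $Z_n/\binom mk$ converges in probability to the number of profiles of order $k$ with gap exceeding $\beta$. For $d=1$ the additional condition always holds, and the limit is $2^k$.*

**COROLLARY 3.3.** *If $\theta_n\ge K\sigma$ and*

$$2^{-d}-s<\theta<1-s\sqrt{d+1},\tag{2}$$

*then w.h.p. the $\mathcal B$-stable states are exactly the memories, together with their negatives when $d$ is odd. In particular, for any fixed $\varepsilon>0$ this conclusion holds whenever $m\le(1-\varepsilon)C_n$, with the choice $\theta_n=\frac34\big(1-\sqrt{m/C_n}\big)$.*

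*Remarks.* The lower bound in (2) is sharp. If $0<\theta+s<2^{-d}$, the theorem gives $\Omega(m^3)$ extraneous fixed points.

The interval $2^{-d}<s<(d+1)^{-1/2}$ is nonempty for every $d$. On it the vanishing excess margin $\theta_n=K\sigma$ suffices.

For $s>1$, the same margin leaves no fixed point anywhere. The factor $\log n$ gained by tolerating errors therefore cannot be realized by fixed points with such a margin.

### 3.2. Outline of the Proof

A signal-to-noise calculation decides whether a *given* mixture is stable. The difficulty is that an unknown state may be correlated with the noise. In particular, an unstable mixture might be repaired by changing some of its components.

Given a stable state $u$, we retain its few large overlaps with the memories and form from them a comparison state $v$. There are so few possible comparison states that the noise is nearly Gaussian at all of them simultaneously.

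Suppose that $u$ and $v$ differ in $j$ places. Passing from $v$ to $u$ appreciably disturbs at most $j/10$ inputs. Consequently, about $j$ inputs at $v$ oppose $v$ strongly, while few are close to zero. A Gaussian with nonnegative mean, however, is much more likely to be close to zero than far below it. This forces $j$ to be very small.

It follows that almost no input at $v$ falls below $\theta_n$. The extreme values of the noise are about $\pm s$, so almost no component of the signal can be appreciably below $\theta+s$. This forces $v$ to be a finite mixture with gap at least $\beta$.

## 4. SIGNAL AND NOISE

No lower bound on $\theta_n$ is used in this section. Put

$$q_\nu(u)=\frac{\langle u^\nu,u\rangle}{n},\qquad h(u)=\frac{H(u)-m\mu_nu}{S_n}.$$

Neuron $i$ keeps its value exactly when $u_ih_i(u)>\theta_n$. The first lemma lets us treat the two networks together.

**LEMMA 4.1.** *There are polynomials $P,Q$, depending on $n$, such that*

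$$h(u)=\sum_\nu\big[P(q_\nu(u))\,u^\nu+Q(q_\nu(u))\,u\big].$$

*For fixed $u$, each summand has mean zero and $\mathbf EP(q_\nu(u))^2=(\lambda+O(1/n))n^{-d}$. For $|q|\le1$,*

$$|P(q)-q^d|+|Q(q)|\le Cn^{-1/2},\qquad |P(q)|\le C(|q|+n^{-1/2})^d,$$

$$|P'(q)|+\sqrt n\,|Q'(q)|+n|Q(q)|\le C(|q|+n^{-1/2})^{d-1}.\tag{3}$$

*Proof.* For the full network take $P(q)=q^d$ and $Q=-\mu_n/n^d$. Here $\mu_n=n^{-1}\mathbf E(x_1+\dots+x_n)^{d+1}=O(n^{(d-1)/2})$.

For the zero-diagonal network, let $e_l$ be the elementary symmetric polynomials in the signs $x_j=u_j^\nu u_j$. With $x_i$ omitted, the polynomial of degree $d$ equals $\sum_{l=0}^d(-x_i)^le_{d-l}$. We may therefore take

$$P=\frac{e_d+e_{d-2}+\cdots}{S_n},\qquad Q=-\frac{e_{d-1}+e_{d-3}+\cdots}{S_n}.$$

The recurrence $(l+1)e_{l+1}=e_1e_l-(n-l+1)e_{l-1}$ shows that $l!\,n^{-l/2}e_l$ is a monic polynomial of degree $l$ in $\sqrt n\,q$. Its coefficients are within $O(1/n)$ of those of the Hermite polynomial $\mathrm{He}_l$.

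In both cases, then,
$$P(q)=n^{-d/2}p_1(\sqrt n\,q),\qquad Q(q)=n^{-(d+1)/2}p_2(\sqrt n\,q).$$
The polynomial $p_2$ has degree at most $d-1$ and bounded coefficients. The polynomial $p_1$ has degree $d$ and coefficients within $O(1/n)$ of those of $z^d$ or $\mathrm{He}_d(z)$, respectively. The inequalities follow.

The second moment formula holds because the moments of $\sqrt n\,q_\nu$ are within $O(1/n)$ of the standard normal moments. The mean vanishes by the choice of $\mu_n$. ∎

From now on we use the parameters

$$\eta=(\log n)^{-3},\qquad \ell=2\eta^{-2},\qquad T=(\log n)^8,\qquad \delta=n^{-1/3}.$$

A *template* is a vector $w\in([-1,1]\cap n^{-d}\mathbb Z)^m$ whose support $L$ has at most $\ell$ elements. There are $e^{O(\ell\log n)}=e^{o(T)}$ templates. With a template we associate

$$b=\sum_\nu w_\nu u^\nu,\qquad v=\operatorname{sgn}b,\qquad c_\nu=\mathbf E\big[x_\nu\operatorname{sgn}\langle w,x\rangle\big],$$

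where $x$ is uniform in $\mathbb B^m$. We call $v$ the *center* of the template. It depends only on the memories in $L$.

**LEMMA 4.2.** *W.h.p. the following hold.*

1. *For every state $u$ and every $L\subset[m]$ with $|L|\le\ell+1$, we have $\sum_{\nu\in L}q_\nu(u)^2\le2$.*
2. *For every template, every $\nu\in[m]$ and every $t\ge0$,*
$$|q_\nu(v)-c_\nu|\le\delta,\qquad \Big|\tfrac1n\#\{i:|b_i|\le t\}-\mathbf P\{|\langle w,x\rangle|\le t\}\Big|\le\delta .$$

*Proof.* Part 2 follows from Hoeffding's inequality and a union bound, since only multiples of $n^{-d}$ in $[0,\ell]$ need be considered for $t$. Applied to the coordinate vectors $w$, it shows that distinct memories have overlap at most $\delta$ in modulus. The normalized Gram matrix of at most $\ell+1$ memories thus has norm at most $1+\ell\delta\le2$, which gives part 1. ∎

By part 1, for any state $u$ the vector with entries $w_\nu=q_\nu(u)^d\,\mathbf 1\{|q_\nu(u)|>\eta\}$ is a template. We call it the *template of $u$*.

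Let $\tilde P,\tilde Q$ agree with $P,Q$ on $[-\eta,\eta]$, and extend them continuously by constants on either side. The *noise outside $L$* is

$$g^L(u)=\sum_{\nu\notin L}\big[\tilde P(q_\nu(u))\,u^\nu+\tilde Q(q_\nu(u))\,u\big].$$

If $|L|\le\ell$ and $|q_\nu(u)|\le\eta$ for all $\nu\notin L$, Lemma 4.1 gives

$$\Big\|h(u)-\sum_{\nu\in L}q_\nu(u)^du^\nu-g^L(u)\Big\|_\infty\le\delta.\tag{4}$$

We first describe the noise at a fixed state. Negative association was used in a similar way by Bovier (1999) for $d=1$.

**LEMMA 4.3.** *Fix a state $v$ and a set $L$ with $|L|\le\ell$. Put $z_i=v_ig_i^L(v)$, and let $\mathcal F$ be generated by the overlaps $q_\nu=q_\nu(v)$, $\nu\notin L$. There is an $\mathcal F$-measurable $\hat\sigma\ge0$ such that the following hold outside an event in $\mathcal F$ of probability at most $e^{-T}$.*

1. *All these overlaps lie in $[-\eta,\eta]$. Both $\hat\sigma^2$ and $\sum_{\nu\notin L}P(q_\nu)^2$ are within $\delta$ of $\sigma^2$.*
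2. *Given $\mathcal F$, the variables $z_1,\dots,z_n$ are negatively associated.*
3. *If $G$ is the distribution function of $\mathcal N(0,\hat\sigma^2)$, then for all $i$ and $t$,*
$$G(t-\delta)-e^{-T}\le\mathbf P\{z_i\le t\mid\mathcal F\}\le G(t+\delta)+e^{-T}.$$

*Proof.* Except with probability $2me^{-T^2/2}$, all $|q_\nu|\le T/\sqrt n$. On that event,

$$z_i=\sum_{\nu\notin L}\big[P(q_\nu)v_iu_i^\nu+Q(q_\nu)\big].$$

Given $\mathcal F$, the vectors $(P(q_\nu)v_iu_i^\nu)_{i\in[n]}$ are independent uniform permutations of fixed vectors. Part 2 follows from Lemma A.3.

The conditional mean and variance of $z_i$ are

$$\bar z=\sum_{\nu\notin L}\big[q_\nu P(q_\nu)+Q(q_\nu)\big],\qquad \hat\sigma^2=\sum_{\nu\notin L}P(q_\nu)^2(1-q_\nu^2).$$

By Lemma 4.1, $\mathbf E\bar z=0$ and $\mathbf E\sum P(q_\nu)^2=\sigma^2+o(\delta)$. Insert the indicator of $|q_\nu|\le T/\sqrt n$ into each term of these two sums. Their means change by $O(me^{-T^2/2})$, and their terms become bounded by $CT^{d+1}n^{-(d+1)/2}$ and $CT^{2d}n^{-d}$, respectively. As $m\le n^d$, Hoeffding's inequality puts both sums within $o(\delta)$ of their means, except with probability $4e^{-T^2/2}$. This gives part 1, and also $\bar z=o(\delta)$.

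Conditionally, $z_i-\bar z$ is a sum of independent centered terms bounded by $CT^dn^{-1/2}$. Part 3 follows from Lemma A.2 with displacement $\delta/2$. ∎

We record two consequences. First, $\hat\sigma\sqrt{2\log n}\to s$. Hence for $s<\infty$, fixed $t>0$ and fixed $\zeta<t^2/s^2$, we have on the good event

$$\mathbf P\{|z_i|\ge t\mid\mathcal F\}\le n^{-\zeta}.\tag{5}$$

Second, the lemma applies to the center of a template once we condition on the memories in its support. Define

$$y_i=|b_i|+z_i,\qquad N(t)=\#\{i:y_i\le t\},\qquad \Lambda(t)=\sum_iG(t-|b_i|).$$

For any prescribed sequence $t=t_n$, Lemma A.3 gives

$$\tfrac12\Lambda(t-\delta)-2T\le N(t)\le2\Lambda(t+\delta)+2T,\tag{6}$$

except with probability $3e^{-T}$. Thus w.h.p. both (6) and Lemma 4.3(1) hold for all templates simultaneously.

It remains to control the noise as the state moves away from a center. For $1\le j\le n$ put

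$$\omega_j=\frac{j\log(en/j)+T}{n}\le2 .$$

**LEMMA 4.4.** *There is a constant $C_0=C_0(d)$ for which the following holds w.h.p. For every template, every $j\in[n]$, every state $u$ within distance $j$ of the center $v$, and every $A\subset[n]$ with $|A|\le j$,*

$$\Big(\sum_{i\in A}|g_i^L(u)-g_i^L(v)|^2\Big)^{1/2}\le C_0\sqrt j\,\big(\sigma\sqrt{\omega_j}+\eta^{d-1}\omega_j\big).$$

*In particular, $\|g^L(u)-g^L(v)\|_\infty\le\delta$ whenever $u$ is within distance $9T$ of $v$.*

*Proof.* Fix a template and condition on the memories in $L$. Fix $j$, $u$ and a unit vector $p\in\mathbb R^n$. For $\nu\notin L$ write $q=q_\nu(u)$ and $q'=q_\nu(v)$, and set

$$V=\langle p,u^\nu\rangle,\qquad W=\frac{n(q-q')}{2\sqrt j},\qquad R=n^{-1/2}+\min(\eta,|q|+|q'|).$$

The contribution of memory $\nu$ to $\langle p,g^L(u)-g^L(v)\rangle$ is

$$X_\nu=\big(\tilde P(q)-\tilde P(q')\big)V+\big(\tilde Q(q)-\tilde Q(q')\big)\langle p,u\rangle+\tilde Q(q')\langle p,u-v\rangle .$$

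By (3),

$$|X_\nu|\le C\,\frac{\sqrt j}{n}\,R^{d-1}(1+|V|)(1+|W|).$$

Each of $V$, $W$, $\sqrt n\,q$, $\sqrt n\,q'$ is a weighted sum of independent signs with variance at most one. Its $L^r$ norm is therefore at most $\sqrt r$ for $r\ge2$. Bound $R^{(d-1)(r-2)}$ by $(2\eta)^{(d-1)(r-2)}$, and apply Hölder's inequality to the three remaining random factors. For integers $r\ge2$ this gives

$$\mathbf E|X_\nu|^r\le r!\,\Big(\frac{C\sqrt j}{n}\Big)^r\eta^{(d-1)(r-2)}\,n^{-(d-1)} .$$

Without the truncation $X_\nu$ would have mean zero, so $|\mathbf EX_\nu|\le C\sqrt n\,e^{-n\eta^2/2}$. The sum of these means is negligible.

Apply Lemma A.1 with $\Sigma=Cj\sigma^2/n$, $M=C\sqrt j\,\eta^{d-1}/n$ and $t=5n\omega_j$. We obtain

$$\sum_{\nu\notin L}X_\nu\le C\sqrt j\,\big(\sigma\sqrt{\omega_j}+\eta^{d-1}\omega_j\big),$$

except with probability $e^{-5n\omega_j}$.

There are at most $(en/j)^j$ choices for each of $u$ and $A$. The unit sphere of $\mathbb R^A$ has a $\frac12$-net of at most $5^j$ points $p$, and the maximum over this net is at least half the norm. The number of triples $(u,A,p)$ is thus at most $e^{4n\omega_j}$. As $n\omega_j\ge T$, a union bound over these triples, over $j$ and over the templates completes the proof. ∎

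## 5. FIRST-ORDER INTERACTIONS

In this section and the next we assume $\theta_n\ge K\sigma$ and $\beta>0$. Since either $\theta>0$ or $s>0$, we have

$$\theta_n=\Omega\big((\log n)^{-1/2}\big).\tag{7}$$

We shall need the last term in Lemma 4.4 to be small compared with the margin. For $d\ge2$ the factor $\eta^{d-1}$ ensures this. For $d=1$ we must first show that a stable state is already fairly close to the center of its template.

**LEMMA 5.1.** *W.h.p., every $\mathcal B$-stable state at distance $j\ge1$ from the center of its template satisfies $\eta^{d-1}\omega_j=o(\theta_n)$, uniformly.*

*Proof.* By (7) we may take $d=1$. Put

$$\alpha=\max(m/n,\,1/\log n),\qquad \varepsilon=\alpha\log(1/\alpha),\qquad \kappa=j/n .$$

Then $\alpha\to0$ and $\theta_n=\Omega(\sqrt\alpha)$.

Let $u$ be stable, with overlap vector $q=(q_\nu(u))_\nu$, template $w$ and center $v$. The vectors $\xi_i=(u_i^\nu)_\nu$ form a sample of $n$ uniform points of $\mathbb B^m$. In both networks $S_nh_i(u)=n\langle q,\xi_i\rangle-mu_i$, so stability implies

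$$u_i\langle q,\xi_i\rangle>\theta_n/2\qquad(i\in[n]).$$

No sample point therefore lies in the slab $|\langle q,x\rangle|\le\theta_n/2$. Moreover, the signs of $\langle q,x\rangle$ and $\langle w,x\rangle$ disagree on exactly a fraction $\kappa$ of the sample.

Now let $x$ be a fresh uniform point, and put $Y=|\langle w,x\rangle|$ and $R=\langle q-w,x\rangle$. The variable $R$ is symmetric and independent of $Y$. Lemma A.4, which is uniform in $q$ and $w$, gives

$$\mathbf P\{|Y+R|\le\theta_n/2\}=O(\varepsilon),\qquad \kappa\le2\,\mathbf P\{Y+R\le0\}+O(\varepsilon).\tag{8}$$

With $\tau=\|q-w\|_2$, we claim that

$$\kappa=O\big(\varepsilon(1+\tau/\theta_n)\big).\tag{9}$$

If $\tau\le\theta_n\sqrt\varepsilon$, Chebyshev's inequality gives $\mathbf P\{R<-\theta_n/2\}\le4\varepsilon$, and (9) follows from (8).

Suppose instead that $\tau>\theta_n\sqrt\varepsilon$. The coefficients of $R$ are at most $\eta$ in modulus. By the Berry–Esseen theorem we may replace $R$ in (8) by an $\mathcal N(0,\tau^2)$ variable, at a cost of $O(\eta/\tau)=O((\log n)^{-2})=O(\varepsilon)$. The standard normal hazard rate is bounded below on $[0,\infty)$, so its distribution function $\Phi$ satisfies

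$$\Phi(-y)\le C(1+1/a)\big[\Phi(-y)-\Phi(-y-a)\big]\qquad(y\ge0,\ a>0).$$

Taking $y=Y/\tau$ and $a=\theta_n/(2\tau)$, and averaging over $Y$, proves (9).

Finally, Lemma 4.3(1) gives $\sum_{\nu\notin L}q_\nu(v)^2\le2\alpha$. The $m\times n$ matrix of memories w.h.p. has norm $O(\sqrt n)$ (Vershynin, 2018, Theorem 4.4.5). Hence

$$\tau\le\sqrt{2\alpha}+\|q(u)-q(v)\|_2=O(\sqrt\alpha+\sqrt\kappa).$$

Substitution in (9) yields $\kappa=O(\varepsilon+\varepsilon\sqrt{\kappa/\alpha})$, so $\kappa=O(\alpha\log^2(1/\alpha))$. Therefore $\omega_j=O(\alpha\log^3(1/\alpha))=o(\theta_n)$. ∎

## 6. INTERACTIONS OF ANY ORDER

Take $K=\max(13,20C_0)$. We work on the event that Lemmas 4.2, 4.4 and 5.1 hold, and that Lemma 4.3(1) and (6) hold for all templates with $t=\pm\theta_n/2$ and $t=\theta_n-2\delta$.

In the next two lemmas $u$ is any $\mathcal B$-stable state, and $w,L,b,v,c_\nu,y_i$ refer to its template. By (4),

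$$|v_ih_i(u)-y_i|\le\delta+|g_i^L(u)-g_i^L(v)|.\tag{10}$$

**LEMMA 6.1.** *The distance between $u$ and $v$ is less than $9T$.*

*Proof.* Let $D=\{i:u_i\ne v_i\}$, and suppose $j=|D|\ge1$. Call an index $i$ *disturbed* if $|g_i^L(u)-g_i^L(v)|>\theta_n/4$.

At most $j/10$ indices are disturbed. Otherwise we could apply Lemma 4.4 to $\lfloor j/10\rfloor+1\le j$ of them. With Lemma 5.1 this would give

$$\frac{\theta_n}{4\sqrt{10}}\le C_0\big(\sqrt2\,\sigma+o(\theta_n)\big)\le\Big(\frac{\sqrt2}{20}+o(1)\Big)\theta_n,$$

which is false.

Stability says that $v_ih_i(u)<-\theta_n$ on $D$ and $v_ih_i(u)>\theta_n$ off $D$. By (10), an undisturbed index therefore has $y_i\le-\theta_n/2$ if it lies in $D$, and $y_i>\theta_n/2$ otherwise. Writing $N_\pm=N(\pm\theta_n/2)$, we obtain

$$j\le\tfrac{10}{9}N_-,\qquad N_+\le\tfrac{11}{10}\,j\le\tfrac{11}{9}N_- .\tag{11}$$

On the other hand, $G(-y-a)\le e^{-a^2/2\hat\sigma^2}G(-y)$ for $y\ge0$ and $a>0$. By (7) and Lemma 4.3(1), $\hat\sigma\le2\theta_n/K$. Consequently,

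$$\Lambda(-\theta_n/3)\le e^{-K^2/72}\Lambda(0)\le\tfrac18\Lambda(0).$$

Now (6) gives $N_-\le\frac14\Lambda(0)+2T$ and $N_+\ge\frac12\Lambda(0)-2T$. Thus

$$N_+\ge2N_--6T.$$

Together with (11), this yields $N_-\le\frac{54}{7}T$ and $j\le\frac{60}{7}T<9T$. ∎

**LEMMA 6.2.** *The state $v$ is a mixture with gap at least $\beta$.*

*Proof.* By Lemma 2.2 we can fix $\beta'\in(0,\beta)$ such that no profile has its gap in $[\beta',\beta)$.

By Lemmas 6.1 and 4.4, the right side of (10) is at most $2\delta$. Hence $y_i>\theta_n-2\delta$ wherever $u_i=v_i$, and $N(\theta_n-2\delta)\le9T$. From (6) we deduce

$$\#\{i:|b_i|\le\beta'\}\cdot G(\theta_n-3\delta-\beta')\le\Lambda(\theta_n-3\delta)\le22T .$$

If $\beta'<\theta$, the factor involving $G$ is at least $\frac12$. Otherwise choose $t$ with $\beta'-\theta<t<s$; the factor is then at least $G(-t)=n^{-t^2/s^2+o(1)}$. In either case it is at least $n^{-1+\zeta}$ for a fixed $\zeta>0$. Lemma 4.2(2) now gives

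$$\pi:=\mathbf P\{|\langle w,x\rangle|\le\beta'\}\le22Tn^{-\zeta}+\delta=o(\eta).\tag{12}$$

Let $\nu\in L$. Lemmas 4.2 and 6.1 give $|c_\nu-q_\nu(u)|\le2\delta$, so $|c_\nu|\ge\eta/2$. The number $|c_\nu|$ is at most the probability that changing $x_\nu$ changes $\operatorname{sgn}\langle w,x\rangle$. When this happens, one of the two values of $\langle w,x\rangle$ has modulus at most $|w_\nu|$. Thus

$$\eta/2\le|c_\nu|\le2\,\mathbf P\{|\langle w,x\rangle|\le|w_\nu|\}.$$

Comparison with (12) shows that $|w_\nu|>\beta'$ for every $\nu\in L$. By Lemma 4.2(1), $|L|\le2(\beta')^{-2/d}$.

The probability $\pi$ is a multiple of $2^{-|L|}$, so (12) forces $\pi=0$. In particular $L$ is not empty. Since $w_\nu=c_\nu^d+O(\delta)$, the form $\sum_{\nu\in L}c_\nu^dx_\nu$ always has the sign of $\langle w,x\rangle$, and its modulus is at least $\beta'-O(\delta)$.

It follows that $(c_\nu)_{\nu\in L}$ is a profile and that $v$ is one of its mixtures. Only finitely many profiles are possible, so for large $n$ the gap is at least $\beta'$, and hence at least $\beta$. ∎

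*Proof of Theorem 3.1.* Part 1 is the content of the last two lemmas.

Consider one of the finitely many profiles with gap $\gamma\ge\beta$, and let $k$ be its order. Index it as $(c_\nu)_{\nu\in L}$ for some $L\subset[m]$, put $c_\nu=0$ off $L$, and let $v$ be the corresponding mixture. Rounding the numbers $c_\nu^d$ gives a template with support $L$ and center $v$.

By Lemma 4.2(2), every $u$ within distance $9T$ of $v$ satisfies

$$|q_\nu(u)-c_\nu|\le2\delta\qquad(\nu\in[m]).\tag{13}$$

For these states, (4) and Lemma 4.4 give

$$v_ih_i(u)=\Big|\sum_{\nu\in L}c_\nu^du_i^\nu\Big|+z_i+O(\delta),\tag{14}$$

where only the error term depends on $u$. Two stable states that differ at $i$ have values of $h_i$ more than $2\theta_n$ apart. By (7), at most one of them can satisfy (14).

Now suppose $\gamma>\beta$. Choose $t\in(s,\gamma-\theta)$ and $\zeta\in(1,t^2/s^2)$, and call $i$ *weak* if $z_i\le-t$. At every other index, (14) gives $v_ih_i(u)>\theta_n$. Thus $v$ is stable if it has no weak index, and a stable state near $v$ can differ from $v$ only at weak indices. By (5) and Lemma A.3,

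$$\mathbf P\{v\text{ has at least }J\text{ weak indices}\}\le n^{-(\zeta-1)J}+e^{-T}.\tag{15}$$

Taking $J>dk/(\zeta-1)$ and summing over the $\binom mk$ mixtures completes part 2. Taking $J=1$ and using Markov's inequality proves part 3. ∎

*Proof of Corollary 3.2.* By (13), different choices of profile and support give different mixtures. If $\beta>1$, no profile has gap at least $\beta$.

If $a_{k+2}^d<\beta<a_k^d$, Lemma 2.2 and the identity $a_{k+1}=a_{k+2}$ exclude all orders above $k$. The majority profile of order $k$ has gap exceeding $\beta$, and lower orders contribute $O(m^{k-1})$ states. The asserted counts follow from Theorem 3.1. For $d=1$, Lemma 2.2 leaves exactly the $2^k$ signed majority profiles of order $k$. ∎

*Proof of Corollary 3.3.* Since $\beta>2^{-d}=a_2^d$, only mixtures of order one occur in Theorem 3.1. For these we may choose $t>s\sqrt{d+1}$ and $\zeta>d+1$ in (15). With $J=1$, a union bound shows that w.h.p. all of them are stable. By parts 1 and 2 of the theorem there are no other stable states.

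For the last assertion, pass to subsequences on which $m/C_n$ converges. Then $\theta=\frac34(1-s\sqrt{d+1})>0$, so the upper bound in (2) holds. The sum $\theta+s$ is affine in $s$, with values $\frac34$ and $(d+1)^{-1/2}$ at the ends of the interval $[0,(d+1)^{-1/2}]$. Both values exceed $2^{-d}$. ∎

## 7. ATTRACTORS

A margin that removed the extraneous fixed points would be of little use if it also prevented error correction. At zero margin, attraction in several steps was established by Komlós and Paturi (1988) for $d=1$ and by Burshtein (1998) for higher degrees. We follow their strategy of showing that the number of errors contracts.

A *$\rho$-probe* of a memory is obtained by changing a set of at most $\rho n$ of its components, the set being chosen independently of the memories. A uniform point of the Hamming ball about the memory is an example.

**THEOREM 7.1.** *Let $0\le\rho<\frac12$, and suppose that $\theta+s\sqrt{d+1}<1$ and $\theta<(1-2\rho)^d$. Choose a $\rho$-probe of each memory. Then w.h.p. synchronous operation takes every probe to its memory in $O(1)$ steps, and it remains there.*

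*Proof.* Fix $\varepsilon>0$ with $\theta+s\sqrt{d+1}+3\varepsilon<1$ and $\theta+2\varepsilon<(1-2\rho)^d$. For a memory $u^\nu$ write $g=g^{\{\nu\}}$. If $u_i^\nu h_i(u)>\theta_n$, an update sets neuron $i$ to $u_i^\nu$, whatever its present value.

By (5) and a union bound, w.h.p.

$$u_i^\nu g_i(u^\nu)>\theta+3\varepsilon-1\qquad\text{for all }i,\nu.\tag{16}$$

In view of (4), all memories are then stable.

Condition on $u^\nu$ and its probe $u$, and apply Lemma 4.3 at the state $u$. By (5) and Lemma A.3, there is a fixed $\zeta\in(0,1)$ such that $|g_i(u)|\ge\varepsilon$ for at most $n^{1-\zeta}$ indices, except with probability $O(e^{-T})$. At all other indices, (4) gives

$$u_i^\nu h_i(u)\ge(1-2\rho)^d-\varepsilon-\delta>\theta_n .$$

Thus w.h.p. every probe has at most $n^{1-\zeta}$ errors after one step.

Now let $u$ be any state at distance $j$ from $u^\nu$, where $1\le j\le n^{1-\zeta}$. Then $q_\nu(u)=1-o(1)$, and all other overlaps have modulus at most $\delta+2j/n\le\eta$. By (4) and (16), neuron $i$ is updated correctly unless $|g_i(u)-g_i(u^\nu)|>\varepsilon$. By Lemma 4.4, the number $j'$ of such indices satisfies

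$$\varepsilon^2\min(j',j)\le Cj\omega_j\le CjTn^{-\zeta}.$$

Hence $j'\le jn^{-\zeta/2}$, and no errors remain after $\lceil2/\zeta\rceil$ further steps. ∎

**COROLLARY 7.2.** *Let $2^{-d}<s<(d+1)^{-1/2}$ and $\theta_n=K\sigma$, and fix any $\rho<\frac12$. Then w.h.p. the only fixed points are the memories (and their negatives for odd $d$), and every memory is recovered from its $\rho$-probe in $O(1)$ synchronous steps.*

## 8. CONCLUSIONS

Under a margin of the order of the crosstalk, the fixed points of the outer-product network are governed by the single number $\theta+s$. Their number descends through the odd powers of $m$ as this parameter grows. At every load below $(1-\varepsilon)C_n$, some margin leaves only the memories, up to sign.

Three matters remain open. We have not found the least margin for which the classification holds. Some lower bound is necessary, since in the zero-diagonal network an energy minimizer satisfies $u_iH_i(u)\ge0$ for all $i$ at every load. We have also not described the critical windows in which $\beta$ equals a gap. Finally, the absence of extraneous fixed points does not imply that every trajectory reaches a memory, and the long-run behavior of other initial states is unknown.

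## APPENDIX A: LARGE DEVIATIONS

The following are published results or immediate consequences of them.

**LEMMA A.1** (Bernstein's inequality; Boucheron *et al.*, 2013, Theorem 2.10). *Let the $X_\nu$ be independent, with $\sum_\nu\mathbf E|X_\nu|^r\le\frac12r!\,\Sigma M^{r-2}$ for all integers $r\ge2$. Then for $t>0$,*

$$\mathbf P\Big\{\sum_\nu(X_\nu-\mathbf EX_\nu)\ge\sqrt{2\Sigma t}+Mt\Big\}\le e^{-t}.$$

**LEMMA A.2** (Zaitsev, 1987). *Let $X$ be a finite sum of independent centered random variables, each bounded in modulus by $M$. Let $G$ be the centered normal distribution function with the variance of $X$. There is an absolute constant $C$ such that, for all real $t$ and all displacements $a>0$,*

$$G(t-a)-Ce^{-a/(CM)}\le\mathbf P\{X\le t\}\le G(t+a)+Ce^{-a/(CM)}.$$

**LEMMA A.3** (Joag-Dev and Proschan, 1983). *Let $z\in\mathbb R^n$ be a sum of independent uniform permutations of fixed vectors. Then its coordinates are negatively associated. In particular,*

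$$\mathbf E\prod_if_i(z_i)\le\prod_i\mathbf Ef_i(z_i)$$

*for nonnegative functions $f_i$ that are all nondecreasing or all nonincreasing.*

*Consequently, let $N$ count the events $\{z_i\le t_i\}$ that occur, or the events $\{z_i\ge t_i\}$ that occur, and let $p$ be the largest of their probabilities. For $T>0$ and integers $J\ge1$,*

$$\mathbf P\{N\ge2\mathbf EN+T\}\le e^{-T},\qquad \mathbf P\{N\le\tfrac12\mathbf EN-T\}\le e^{-T},\qquad \mathbf P\{N\ge J\}\le(np)^J.$$

The first two bounds follow from $\mathbf Ee^{\pm N}\le\exp\{(e^{\pm1}-1)\mathbf EN\}$. The third is a union bound over sets of $J$ indices.

**LEMMA A.4** (Vapnik–Chervonenkis relative deviations; Boucheron *et al.*, 2005, Theorem 5.1). *Let $\hat{\mathbf P}$ be the empirical measure of $n$ independent points of $\mathbb B^m$ with law $\mathbf P$, where $m\le n$. With probability at least $1-1/n$, every Boolean combination $E$ of two half-spaces satisfies*

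$$\mathbf P(E)\le2\hat{\mathbf P}(E)+\Delta,\qquad \hat{\mathbf P}(E)\le2\mathbf P(E)+\Delta,\qquad\text{where }\ \Delta=C\,\frac{m\log(en/m)}{n}.$$

Here we have used that these sets cut at most $16\,(2en/(m+1))^{2(m+1)}$ subsets out of any $2n$ points.
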